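# Scenario optimization with constraint relaxation: limits to certifying the size of the violations

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization with constraint relaxation, the scenarios used for the design also certify the distribution of the constraint function at the solution. Above the level zero, however, the bound of Garatti and Campi is flat: it does not tell a slight violation from a severe one. We study how far this part of the bound can be improved by arbitrary distribution-free methods, which may know the program and use the scenarios in any way. For every sample size, we construct a convex, piecewise affine program in two variables on which every such method is essentially flat, although with high probability the solution admits no severe violation at all. We then quantify what additional structure can buy. For Lipschitz programs in at least two variables, we find the worst-case order of the best certificate for exceeding the largest observed violation by a small margin. For programs with finitely many designs, we give a certificate at every observed violation level, and a lower bound that matches it with the same coefficient of the logarithm of the number of designs.**

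## I. Introduction

The scenario approach makes a design from observations and certifies it with the same observations. Let $\delta_1,\dots,\delta_N$, the scenarios, be independent draws from an unknown probability $\mathbb P$ on a space $\Delta$. In the scheme with constraint relaxation one solves

$$
\begin{aligned}
\min_{x\in\mathcal X,\ \xi_i\ge0}\quad & c(x)+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:}\quad & f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N,
\end{aligned}\tag{1}
$$

where $\rho>0$ is the price of one unit of violation. We write $x^*,\xi_i^*$ for the solution. The behavior of a design $x$ on new cases is described by

$$
V(x,\ell):=\mathbb P\{\delta:\ f(x,\delta)>\ell\},
$$

and $V(x):=V(x,0)$ is its risk.

Garatti and Campi [1] bound $V(x^*)$ without any convexity assumption. They also treat levels $\ell\le0$, and so obtain a lower envelope for the cumulative distribution function of $f(x^*,\delta)$. The envelope rises until $\ell=0$ and is constant afterwards. Yet (1) charges violations according to their size, and a user who finds that all the $\xi_i^*$ are small would like to conclude that large violations are rare. This paper asks whether any method can support that conclusion.

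Bounds on the distribution of the cost go back to [2] for convex min-max problems, and general post-design properties are treated in [3]. Calafiore [4] has removed the union bound over the levels. When [3] and [4] are applied to (1) through the decision map of [1], every violated scenario is counted at every level, so the flat part remains. The sharpness results in [4], [5], [6] concern bounds that are functions of such a count. They leave room for methods that inspect the slacks, cross-validate, or exploit the form of $f$.

Our lower bounds cover all these methods. They also concern samples on which the certified quantity is in fact smaller than the bound, so they measure an unavoidable conservatism. Section II-A shows that the flat part cannot be raised in general, even for convex programs in two variables. Sections II-B and II-C determine how far it can be raised under a Lipschitz condition and when $\mathcal X$ is finite.

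Some ingredients come from learning theory. Convex functions built from caps of a sphere were used by Feldman [7] to make empirical minimizers overfit, in dimension two as well. Recording the sample in the decision variable is a device of [8], [9], where it is applied to gradient descent. Gastpar et al. [10] prove that generalization bounds cannot be uniformly tight for certain overparameterized learning algorithms. The union bound with binomial tail inversion, and examples of its tightness, are in [11], and Bayesian lower bounds for evaluating a selected population are in [12]. What we add are lower bounds against all certificates for the exact solution of (1), in fixed dimension and with the matching dependence on the size of the problem.

## II. Main Results

As in [1], the minimum in (1) is assumed to exist, and ties are broken by a fixed order of preference on $\mathcal X$. Measurability is taken for granted; in all our examples $\Delta$ is finite. We have $\xi_i^*=[f(x^*,\delta_i)]_+$, where $[y]_+=\max\{y,0\}$. Let $q$ be the number of positive $\xi_i^*$. For $n=0,\dots,N-1$, let $\ell_n$ be the $(n+1)$-th largest of the $\xi_i^*$, so that $\ell_0$ is the largest observed violation.

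The complexity $s^*$ is the least size of a sub-sample that contains the $q$ violated scenarios and returns $x^*$. Given $\beta\in(0,1)$, set $\epsilon(N)=1$ and, for $k<N$, let $\epsilon(k)$ be the root in $(0,1)$ of

$$
\binom Nk(1-v)^{N-k}=\frac\beta N\sum_{m=k}^{N-1}\binom mk(1-v)^{m-k}.
$$

Theorem 1 of [1] states that, for every $\mathbb P$,

$$
\mathbb P^N\{V(x^*)>\epsilon(s^*)\}\le\beta. \tag{2}
$$

The flat bound is its consequence $V(x^*,\ell)\le\epsilon(s^*)$ for $\ell\ge0$. Its competitors are the following.

*Definition 1:* Fix a program (1) and a level $\ell$, which may depend on the scenarios. A *$\beta$-certificate for $\ell$* is a function $U:\Delta^N\to\mathbb R$ such that $\mathbb P^N\{V(x^*,\ell)>U\}\le\beta$ for every $\mathbb P$. ⋆

A certificate can be tailored to $c$, $f$, $\rho$ and $N$, and there is no limit on the computation it performs.

Our examples are as simple as possible at the level zero. Call a program *split* if $\Delta$ is finite and contains an element $\delta^\circ$ such that, for all $x$, we have $f(x,\delta^\circ)<0$ and $f(x,\delta)>0$ for $\delta\ne\delta^\circ$. For $\alpha\in(0,1]$, let $\mathcal P_\alpha$ be the set of probabilities that give mass $1-\alpha$ to $\delta^\circ$. Deleting the copies of $\delta^\circ$ from a sample does not change the objective. Hence, for a split program and $\mathbb P\in\mathcal P_\alpha$,

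$$
V(x^*)=\alpha,\qquad s^*=q.
$$

At fixed $\beta$, $\epsilon(k)\le k/N+O(\sqrt{(k+1)\ln(k+2)}/N)$, see [13, Proposition 8]. On a split program, the flat bound is therefore close to $\alpha$ when $\alpha N$ is large.

### A. The flat bound cannot be improved in general

*Theorem 1:* Let $N\ge1$, $\Lambda\ge1$ and $\eta\in(0,1)$. There is a split program in which $\mathcal X\subset\mathbb R^2$ is a convex polygon, $c\equiv0$, and every $f(\cdot,\delta)$ is convex, piecewise affine and at most $\Lambda+1$, with the following properties. For every sample, all the $\xi_i^*$ are at most $1$. Moreover, for all $\rho>0$, $\alpha\in(0,1]$ and $\beta\in(0,1)$:

(a) for every $\beta$-certificate $U$ for the level $\Lambda$, there is $\mathbb P\in\mathcal P_\alpha$ such that

$$
\mathbb P^N\big\{V(x^*,1)=0\ \text{ and }\ U\ge(1-\eta)\alpha\big\}\ge(1-\sqrt\beta)^2;
$$

(b) for every estimator $\widehat V:\Delta^N\to\mathbb R$, there is $\mathbb P\in\mathcal P_\alpha$ such that

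$$
\mathbb P^N\big\{|\widehat V-V(x^*,\Lambda)|\ge(1-\eta)\alpha/2\big\}\ge1/2. \qquad\star
$$

*Proof:* See Section III-A. ■

Take, for instance, $\Lambda=10^6$ and $\beta=10^{-7}$. With probability above $99.9\%$, no observed or future violation exceeds $1$, and yet the certificate must allow that almost every violation exceeds $10^6$. By part (b), the difficulty persists if one gives up high confidence and only asks for an estimate.

The mechanism is as follows. The violated scenarios move the solution, and can steer it to a point that records which of them were drawn. Whether that point is dangerous is written only in the scenarios that were not drawn.

*Remark 1 (two variables are needed):* Let $\mathcal X$ be an interval, $f(\cdot,\delta)$ convex, and $\ell$ fixed. If $f(x,\delta)>\ell$, then the interval $\{y:f(y,\delta)\le\ell\}$ lies to the right of $x$ (we include here the empty case) or to its left. As $x$ varies, each alternative defines a nested family of subsets of $\Delta$. The sample misses a member of such a family having mass above $u$ with probability at most $(1-u)^N$. One thus obtains a $\beta$-certificate by reporting $2\ln(2/\beta)/N$ when no $f(x^*,\delta_i)$ exceeds $\ell$, and $1$ otherwise. ⋆

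### B. What a Lipschitz condition can buy

The program in Theorem 1 depends on $N$, and its constraint functions have exponentially many pieces and very large slopes. The next result quantifies the role of the slopes. Part (a) is the standard covering bound, included for comparison.

*Theorem 2:* Let $L,\gamma>0$ and $\kappa=L/\gamma$. Consider programs in which $\mathcal X$ lies in the Euclidean unit ball of $\mathbb R^d$ and every $f(\cdot,\delta)$ is $L$-Lipschitz.

(a) For each such program, convex or not, the constant

$$
\frac{d\ln(1+4\kappa)+\ln(1/\beta)}N
$$

is a $\beta$-certificate for the level $\ell_0+\gamma$.

(b) If $d\ge2$ and $\kappa\ge400$, there is such a program, convex and split, with the following property. For all $N\ge1$, $\rho>0$, $\alpha\in(0,1]$ and $\beta\le0.01$, and for every $\beta$-certificate $U$ for $\ell_0+\gamma$, there is $\mathbb P\in\mathcal P_\alpha$ such that

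$$
\mathbb P^N\left\{V(x^*,\ell_0+\gamma)=0\ \text{ and }\ U\ge\min\Big\{\frac\alpha2,\ \frac{d\ln\kappa}{100N}\Big\}\right\}\ge\frac12. \qquad\star
$$

*Proof:* See Section III-B. ■

The smaller of $\epsilon(s^*)$ and the constant in (a) is a $2\beta$-certificate. On split programs, for fixed $\beta$ and $\alpha N\ge1$, it is of order $\min\{\alpha,\,d\ln\kappa/N\}$. Under the conditions in (b), no method attains a better order in the worst case, and convexity does not help. In contrast, the bounds of [1] at the levels $\ell\le0$ involve no Lipschitz constant.

### C. Finitely many designs

For finite $\mathcal X$ we can treat all the levels $\ell_n$ and avoid the loss of a numerical factor. For $k>n$ and $\pi\in(0,1)$, let $u_{n,k}(\pi)$ be the solution in $(0,1)$ of

$$
B_{n,k}(u):=\sum_{i=0}^n\binom ki u^i(1-u)^{k-i}=\pi.
$$

For $k\le n$, set $u_{n,k}(\pi)=1$. Write $o(r)=r/(1-r)$ for the odds of $r$.

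*Theorem 3:* Let $0\le n<N$, $\rho>0$, $\beta\in(0,1/e)$, and let $J$ be a positive integer.

(a) For every program with $|\mathcal X|\le J$, the product $\epsilon(s^*)\,u_{n,q}(\beta/J)$ is a $2\beta$-certificate for $\ell_n$.

(b) Suppose that

$$
\pi_J:=\frac{2(N+1)\ln(1/\beta)}J<\frac12.
$$

Given $\lambda\in(0,1)$, set $w_k=1$ for $k\le n$, and define $w_k$ for $k>n$ by

$$
o(w_k)=o(n/k)^{1-\lambda}\,o\big(u_{n,k}(\pi_J)\big)^{\lambda}.
$$

There is a split program with $|\mathcal X|\le J$ such that, for every $\alpha\in(0,1]$ and every $\beta$-certificate $U$ for $\ell_n$, some $\mathbb P\in\mathcal P_\alpha$ gives

$$
\mathbb P^N\big\{V(x^*,\ell_n)=\alpha w_q\ \text{ and }\ U\ge\alpha\,u_{n,q}(\pi_J)\big\}\ge1-4\beta^{\lambda/(1+\lambda)}. \qquad\star
$$

*Proof:* See Section III-C. ■

Part (a) multiplies the flat bound by a factor obtained from a union bound among the violated scenarios. Part (b) shows that this is essentially all that can be done in the worst case. Indeed, $\ln(J/\beta)$ and $\ln(1/\pi_J)$ differ by $O(\ln(N/\beta))$, independently of $J$. For $n=0$ and $q\ge1$, the two factors are

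$$
1-(\beta/J)^{1/q}\qquad\text{and}\qquad1-\pi_J^{1/q}, \tag{3}
$$

while the true value in (b) is zero.

For $1\le n<q$, the true factor $w_q$ lies a fraction $\lambda$ of the way from $n/q$ to $u_{n,q}(\pi_J)$ on the log-odds scale. For small $\lambda$ and correspondingly small $\beta$, every certificate must thus pay the whole margin, although the solution overfits by only a small part of it.

*Remark 2 (scope):* The lower bounds are worst-case statements over classes of programs. They do not exclude better certificates for a particular program, or for a design that sets scenarios aside for validation. For convex Lipschitz programs, we have not determined the optimal order at the levels $\ell_n+\gamma$ with $n\ge1$. ⋆

## III. Proofs

In the lower bounds, $\mathbb P$ is first drawn at random from a finite subset of $\mathcal P_\alpha$, and the sample is then drawn from $\mathbb P^N$. The joint probability is denoted by $\Pr$. Two facts follow by averaging. A $\beta$-certificate fails with $\Pr$-probability at most $\beta$. An event of $\Pr$-probability at least $y$ has $\mathbb P^N$-probability at least $y$ for some $\mathbb P$ in the subset.

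### A. Proof of Theorem 1

We give the construction in a form that also serves for Theorem 2.

*Lemma 1:* Let $m>K\ge1$ be integers, $\Lambda\ge1$ and $\zeta\in(0,1)$. Suppose that $\mathbb R^d$ contains $\binom{m+K}K$ unit vectors whose pairwise inner products are at most $1-\zeta$. Then there is a split program in which $\mathcal X$ is a convex polytope in the unit ball, $c\equiv0$, and every $f(\cdot,\delta)$ is convex, piecewise affine, $(1+\Lambda/\zeta)$-Lipschitz and at most $\Lambda+1$, with the following property.

For all $N$, $\rho>0$, $0<\alpha'\le\alpha\le1$ and $p\in(0,1)$, there are a random choice of $\mathbb P\in\mathcal P_\alpha$ and a set $E\subseteq\Delta^N$ such that:

(i) $\Pr(E)$ is the probability that a binomial variable with parameters $(N,\alpha')$ is at most $K$, and $E=\Delta^N$ if $K\ge N$;

(ii) on $E$, all the $\xi_i^*$ are at most $1$;

(iii) conditionally on a sample in $E$, with probability $1-p$ we have $V(x^*,1)=0$, and with probability $p$ we have $V(x^*,\Lambda)\ge\alpha'(1-K/m)$. ⋆

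*Proof:* **Step 1: a minimizer that records the sample.** Consider the distinct empirical distributions of nonempty lists of at most $K$ labels from $\{1,\dots,m\}$. Their number $M$ satisfies $M+1\le\binom{m+K}K$. Choose real numbers $e_1,\dots,e_m$ that are linearly independent over the rationals. The means $\sum_a\mu(a)e_a$ of these distributions $\mu$ are then distinct. Enumerate the distributions as $\mu_1,\dots,\mu_M$, with means $z_1<\dots<z_M$. Let $I_j$ be the support of $\mu_j$, and let $I_0=\emptyset$.

Take $M+1$ of the given unit vectors. After a rotation, their first coordinates are distinct. Name them $v_0,\dots,v_M$ so that the first coordinates of $v_1,\dots,v_M$ are $t_1<\dots<t_M$.

Choose numbers $y_0<z_1<y_1<\dots<z_M<y_M$. Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with breakpoints $t_1,\dots,t_M$ and successive slopes $y_0,\dots,y_M$. It is convex and, with $\nu=\min_{i,j}|y_i-z_j|>0$,

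$$
\psi(t)-z_jt\ \ge\ \psi(t_j)-z_jt_j+\nu|t-t_j|. \tag{4}
$$

Next choose $C>0$ such that $C(t_i-t_j)^2\ge\|v_i-v_j\|_1$ for $1\le i,j\le M$. With $x_1$ the first coordinate of $x$, put

$$
\Gamma(x)=\max_{1\le i\le M}\big\{C(2t_ix_1-t_i^2)+\|x-v_i\|_1\big\}.
$$

At $x=v_j$, the $i$-th term equals $Ct_j^2-C(t_i-t_j)^2+\|v_j-v_i\|_1$. Hence $\Gamma(v_j)=Ct_j^2$. Keeping only the $j$-th term and using $|t_j|\le1$ gives

$$
\Gamma(x)\ \ge\ \Gamma(v_j)-2C|x_1-t_j|+\|x-v_j\|_1. \tag{5}
$$

For each label $a$, define the convex, piecewise affine function

$$
g_a(x)=\frac12+\tau\Big(\psi(x_1)-e_ax_1+\frac\nu{2C}\Gamma(x)\Big).
$$

Here $\tau>0$ is so small that every $g_a$ is $1$-Lipschitz and takes values in $(0,1)$ on the unit ball. By (4) and (5), for $j=1,\dots,M$,

$$
\sum_a\mu_j(a)\big(g_a(x)-g_a(v_j)\big)\ \ge\ \frac{\tau\nu}{2C}\|x-v_j\|_1. \tag{6}
$$

**Step 2: the program.** Let $\mathcal X$ be the convex hull of $v_0,\dots,v_M$. The order of preference puts $v_0$ first and is lexicographic on the other points. The set $\Delta$ consists of two elements $\delta^\circ,\delta^\bullet$ and of the *labelled* elements $(a,b)$, where $a\in\{1,\dots,m\}$ and $b=(b_0,\dots,b_M)\in\{0,1\}^{M+1}$ satisfies

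$$
b_j=0\quad\text{whenever }a\in I_j. \tag{7}
$$

Set $f(x,\delta^\circ)=-1$, $f(x,\delta^\bullet)=1/2$, and

$$
f(x,(a,b))=g_a(x)+\frac\Lambda\zeta\max_{0\le j\le M}b_j\big[\langle v_j,x\rangle-1+\zeta\big]_+. \tag{8}
$$

The program is split, and $f$ has the stated regularity. The condition on the inner products gives

$$
f(v_j,(a,b))=g_a(v_j)+\Lambda b_j. \tag{9}
$$

Let $E$ be the set of samples with at most $K$ labelled scenarios. If there are none, the objective is constant and $x^*=v_0$. Otherwise the labels have empirical distribution $\mu_j$ for some $j\ge1$. By (6), the sum of the terms $g_a$ over the sample is uniquely minimized at $v_j$. The second term of (8) is nonnegative and, by (7) and (9), vanishes at $v_j$ for every labelled scenario in the sample. Therefore $x^*=v_j$.

In both cases, $x^*=v_j$ for an index $j$ determined by the observed labels, $I_j$ is the set of these labels, and (ii) holds.

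**Step 3: a bit that the sample does not reveal.** Draw independent bits $\theta_0,\dots,\theta_M$, each equal to $1$ with probability $p$. Let $\mathbb P$ give mass $1-\alpha$ to $\delta^\circ$, mass $\alpha-\alpha'$ to $\delta^\bullet$, and mass $\alpha'/m$ to each of the elements $(a,b(a))$, $a=1,\dots,m$, where

$$
b_j(a)=\theta_j\mathbf 1_{a\notin I_j}.
$$

Then $\mathbb P\in\mathcal P_\alpha$, and (i) holds.

Call *type* of a scenario its label, or the symbol $\circ$ or $\bullet$. The sequence of types is independent of $\theta$. Fix a sequence of types corresponding to $E$, and let $x^*=v_j$. All the observed labels lie in $I_j$, so the sample is a function of the types and of $(\theta_i)_{i\ne j}$. Consequently, given the sample, $\theta_j$ still equals $1$ with probability $p$.

If $\theta_j=0$, then (9) gives $V(x^*,1)=0$. If $\theta_j=1$, it gives

$$
V(x^*,\Lambda)=\alpha'(1-|I_j|/m)\ge\alpha'(1-K/m).
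$$

This proves (iii). ■

In the setting of the lemma, let $U$ be a $\beta$-certificate for a level that does not exceed $\Lambda$ on $E$, and let

$$
A=E\cap\{U<\alpha'(1-K/m)\}.
$$

By (iii), the certificate fails with probability at least $p\Pr(A)$, so $\Pr(A)\le\beta/p$. Choose $p=\sqrt\beta$ and apply (iii) on $E\setminus A$. This gives

$$
\Pr\big\{E,\ V(x^*,1)=0,\ U\ge\alpha'(1-K/m)\big\}\ \ge\ (1-\sqrt\beta)\big(\Pr(E)-\sqrt\beta\big). \tag{10}
$$

To obtain Theorem 1, take $d=2$, $K=N$, $m=\lceil N/\eta\rceil$ and $\alpha'=\alpha$. The required vectors exist on the unit circle when $\zeta$ is small enough. Now $E=\Delta^N$, and (10) proves (a).

For (b), take $p=1/2$. Given the sample, $V(x^*,\Lambda)$ equals $0$ with probability $1/2$ and is at least $(1-\eta)\alpha$ otherwise. Any value of $\widehat V$ errs by at least $(1-\eta)\alpha/2$ in one of these two cases. □

### B. Proof of Theorem 2

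We first recall a fact on order statistics. Let $Y_1,\dots,Y_k$ be independent copies of a real random variable $Y$, with tail $T(y)=P\{Y>y\}$. For $n<k$, let $Y_{[n]}$ be the $(n+1)$-th largest of them. Then, for $u\in(0,1)$,

$$
P\{T(Y_{[n]})>u\}\le B_{n,k}(u). \tag{11}
$$

Indeed, $y_u=\inf\{y:T(y)\le u\}$ satisfies $T(y_u)\le u\le P\{Y\ge y_u\}$. If $T(Y_{[n]})>u$, then $Y_{[n]}<y_u$, so that at most $n$ of the $Y_i$ reach $y_u$.

(a) Let $u$ be the constant in the statement; we may assume $u<1$. By the usual volume comparison, $\mathcal X$ has a subset of at most $(1+4\kappa)^d$ points that approximates each of its points within $1/(2\kappa)$. Apply (11), with $n=0$ and $k=N$, to each point $x'$ of this subset. Except with probability $(1+4\kappa)^d(1-u)^N\le\beta$, all of them satisfy

$$
V\big(x',\max_if(x',\delta_i)\big)\le u.
$$

For the point $x'$ nearest to $x^*$, we have $|f(x',\delta)-f(x^*,\delta)|\le\gamma/2$ for all $\delta$. Hence $f(x^*,\delta)>\ell_0+\gamma$ implies $f(x',\delta)>\max_if(x',\delta_i)$, which proves (a).

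(b) Since the program will have $c\equiv0$, multiplying $f$ by $\gamma$ does not change its solution. We may thus take $\gamma=1$ and $L=\kappa$. Put

$$
\Lambda=2,\qquad\zeta=\frac3\kappa,\qquad K=\Big\lfloor\frac{d-1}4\ln\frac\kappa6\Big\rfloor,\qquad m=2K.
$$

From $\kappa\ge400$ we get $K\ge1$, $1+\Lambda/\zeta\le\kappa$, and $\ln(\kappa/6)\ge0.7\ln\kappa$.

By comparing volumes, a maximal $\sqrt{6/\kappa}$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(\kappa/6)^{(d-1)/2}$ points. Lifting them to the upper unit hemisphere of $\mathbb R^d$ does not reduce their distances, so the lifted points have inner products at most $1-\zeta$. There are enough of them for Lemma 1, because

$$
\binom{3K}K\le(27/4)^K\le e^{2K}\le(\kappa/6)^{(d-1)/2}.
$$

Use the lemma with $\alpha'=\min\{\alpha,(K+1)/(4N)\}$. Markov's inequality gives $\Pr(E)\ge3/4$. On $E$, the level $\ell_0+1$ lies in $[1,2]$, so (10) applies. With probability at least $0.9\cdot0.65>1/2$, we therefore have $V(x^*,\ell_0+1)=0$ and $U\ge\alpha'/2$. Finally, since $d-1\ge d/2$,

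$$
\frac{K+1}{8N}\ge\frac{0.7\,d\ln\kappa}{64N}\ge\frac{d\ln\kappa}{100N}. \qquad\square
$$

### C. Proof of Theorem 3

(a) For a fixed $x$, define $q(x)$ and $\ell_n(x)$ from the values $[f(x,\delta_i)]_+$, in the same way as $q$ and $\ell_n$. Consider the inequality

$$
V(x,\ell_n(x))\le V(x)\,u_{n,q(x)}(\beta/J). \tag{12}
$$

It is trivial if $V(x)=0$ or $q(x)\le n$. Otherwise, condition on the set of indexes of the violated scenarios, of size $k>n$. The corresponding values of $f$ are independent, with common tail $V(x,y)/V(x)$ for $y\ge0$. By (11), inequality (12) fails with probability at most $\beta/J$.

Thus (12) holds for all $x$, and in particular for $x^*$, with probability at least $1-\beta$. Combining it with (2) proves (a).

(b) **Step 1: the program.** Let $G=\lfloor J/(N+1)\rfloor$. The assumptions give $J>4(N+1)$, so $G\ge J/(2(N+1))$ and $G\pi_J\ge\ln(1/\beta)$. Take

$$
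\mathcal X=\{0,\dots,N\}\times\{1,\dots,G\},\qquad\Delta=\{\delta^\circ\}\cup\{0,1\}^{\mathcal X}.
$$

With $h_j=(4N)^{-j}$, set $f(x,\delta^\circ)=-1$ and

$$
f((k,j),b)=2(N-k)+1+h_jb_{k,j},\qquad c(k,j)=\rho\big(k^2-h_j(n+\tfrac12)\big).
$$

This program is split. Call *column $(k,j)$* the list of the bits $b_{k,j}$ of the $q$ violated scenarios, and let $S_{k,j}$ be its sum. After division by $\rho$, and up to a term that does not depend on $(k,j)$, the objective is

$$
(k-q)^2+h_j\big(S_{k,j}-n-\tfrac12\big).
$$

The second term is at most $1/4$ in absolute value, so the solution has $k=q$.

Say that $j$ *passes* if $S_{q,j}\le n$, and let $E$ be the event that some $j$ passes. At the first passing index $j^*$, the second term is at most $-h_{j^*}/2$. It is positive at earlier indexes and at least $-h_{j^*}/4$ at later ones. Hence $x^*=(q,j^*)$ on $E$.

**Step 2: the random choice of $\mathbb P$.** Write $r_k^0=w_k$ and $r_k^1=u_{n,k}(\pi_J)$. A binomial law with integer mean has that mean as a median [14]. So, for $k>n$, we have $B_{n,k}(n/k)\ge1/2>\pi_J$, and therefore $n/k\le r_k^0<r_k^1$. For $k\le n$, both values are $1$.

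Given bits $\theta_{k,j}$, let $\mathbb P$ produce $\delta^\circ$ with probability $1-\alpha$. Otherwise it produces independent bits $b_{k,j}$ with means $r_k^{\theta_{k,j}}$. Put $\theta^*=\theta_{q,j^*}$. On $E$,

$$
V(x^*,\ell_n)=\alpha\,r_q^{\theta^*}. \tag{13}
$$

Indeed, if $q>n$, then $\ell_n=2(N-q)+1$, and a violated scenario exceeds this level exactly when $b_{q,j^*}=1$. If $q\le n$, then $\ell_n=0$ and both sides equal $\alpha$.

Given $q=k$, an index $j$ passes with probability at least $\pi_J$ under either value of $\theta_{k,j}$. Fix $p\in(0,1)$. Draw the $\theta_{k,j}$ independently, with a law that depends only on $k$ and is chosen so that

$$
\Pr\{\theta_{k,j}=1\mid q=k,\ j\text{ passes}\}=p.
$$

This is possible by Bayes' formula, since both passing probabilities are positive. Given the indexes of the violated scenarios, the pairs formed by $\theta_{k,j}$ and column $(k,j)$ are independent. In particular,

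$$
\Pr(E^c)\le(1-\pi_J)^G\le\beta.
$$

Now condition on the $k$ violated indexes, on $j^*=j$, and on all columns other than $(k,j)$. The only information this conveys about the remaining pair is that $j$ passes. Thus $\theta^*=1$ with probability $p$. Given also $\theta^*=\theta$, the selected column has the law $Q^\theta$ of $k$ independent bits of mean $r_k^\theta$, conditioned on their sum $S$ being at most $n$.

**Step 3: the two laws are hard to tell apart.** Let $R=dQ^1/dQ^0$ and $\sigma=\lambda/(1-\lambda)$. We claim that

$$
Q^0\{R<t\}\le t^\sigma,\qquad0<t<1. \tag{14}
$$

If $n=0$ or $k\le n$, then $Q^0=Q^1$ and the claim is trivial. Otherwise let $\omega=o(r_k^1)/o(r_k^0)>1$. The ratio $R$ is proportional to $\omega^{S-n}\le1$ and has mean $1$ under $Q^0$. Hence $R\ge\omega^{S-n}$. Moreover, for $1\le i\le n$,

$$
\frac{Q^0\{S=i-1\}}{Q^0\{S=i\}}=\frac{i}{(k-i+1)\,o(r_k^0)}\le\frac{o(n/k)}{o(r_k^0)}=\omega^{-\sigma},
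$$

where the last equality follows from the definition of $w_k$. Iterating and summing gives $Q^0\{S\le n-i\}\le\omega^{-\sigma i}$ for every integer $i\ge0$. Let $i$ be the least integer with $\omega^{-i}<t$. Then $R<t$ implies $S\le n-i$, which proves (14).

**Step 4: conclusion.** Let $A=E\cap\{U<\alpha r_q^1\}$. By (13), the certificate fails on $A\cap\{\theta^*=1\}$, so this event has probability at most $\beta$. By (14), every set $D$ of columns satisfies $Q^0(D)\le t^\sigma+Q^1(D)/t$. Apply this to $A$ under the conditioning of Step 2, and average:

$$
\Pr\{A,\ \theta^*=0\}\ \le\ t^\sigma+\frac{1-p}{pt}\Pr\{A,\ \theta^*=1\}\ \le\ t^\sigma+\frac\beta{pt}.
$$

It follows that

$$
\Pr\{E,\ \theta^*=0,\ U\ge\alpha r_q^1\}\ \ge\ 1-\beta-p-t^\sigma-\frac\beta{pt}.
$$

Choose $p=\beta^{\lambda/(1+\lambda)}$ and $t=\beta^{(1-\lambda)/(1+\lambda)}$. The last three terms then all equal $p$, and $\beta\le p$. In view of (13), this proves (b). □

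## IV. Numerical Example

We evaluate the factors in (3) at sizes borrowed from the input design problem of [1]. There, $N=1000$, $\beta=10^{-7}$, and the input takes one of $21$ values at each instant. The reported bounds include $\epsilon(27)=6.93\%$ and $\epsilon(148)=22.38\%$.

Consider programs whose decision is an input sequence of length $T$, so that $J=21^T$, and suppose that $q=s^*$ equals $27$ or $148$. The quantity to be certified is the probability of exceeding the largest observed violation. The column "sufficient" gives the factor multiplying $\epsilon(s^*)$ in Theorem 3(a). The column "necessary" gives the factor multiplying $V(x^*)$ in Theorem 3(b).

| $T$ | $\ln J$ | $q=27$, necessary | $q=27$, sufficient | $q=148$, necessary | $q=148$, sufficient |
|---|---|---|---|---|---|
| 5 | 15.2 | 0.16 | 0.69 | 0.03 | 0.19 |
| 20 | 60.9 | 0.85 | 0.94 | 0.29 | 0.41 |
| 50 | 152.2 | 0.995 | 0.998 | 0.62 | 0.68 |

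With a short horizon and many violated scenarios, the flat bound can be divided by five. The two factors are still far apart in this case, because $\ln J$ is comparable with $\ln(N/\beta)$, and their ratio approaches one as the horizon grows. For $T=50$ and $q=27$, almost no room is left. In the worst case, a certificate must allow that over $99\%$ of future violations exceed all those observed, even when none of them does.
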